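# The Generic Advantage of Bayesianism in Offline Reinforcement Learning: Linear Gain at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni et al. (2025) construct one offline RL problem on which a Bayes-optimal policy beats a robust-optimal policy with some positive probability. We prove that this advantage is generic. Let $H=1/(1-\gamma)$, and take any finite uncertainty set of weakly communicating MDPs that satisfies a nondegeneracy condition. Up to $O(\log H)$, the Bayes-optimal policy gains at least $AH$ over every robust-optimal policy, including history-dependent ones. The constant $A\ge0$ is explicit. It is positive unless the policy that is best in the worst model also has optimal long-run reward in the true model. We determine the exact first-order advantage over the best approximately robust policy, up to an explicit critical accuracy, and show that the logarithmic loss is necessary. We also strengthen the original finite-sample bound to hold for every discount factor, with probability $1-\delta$, and at the largest possible order.

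## 1 Introduction

An offline dataset rarely determines its environment. A *conservative* agent responds by maximizing its worst return over the models that remain plausible. A *Bayesian* agent maximizes its posterior mean return. If policies have memory, either agent may continue to learn after deployment.

Ni et al. (2025) observe in a bandit experiment that the Bayesian agent gains much when the data miss good actions and loses little otherwise. Their Theorem 1 supports this observation with an existence statement. It concerns one constructed instance, holds with a fixed positive probability, and gives a margin that shrinks as the dataset grows. The question of which datasets favor adaptive policies is posed as open by Ni et al. (2026).

A general comparison must deal with the fact that robust policies can adapt. Under the average-reward criterion, every learner with sublinear regret is robust-optimal (Wang & Si, 2026), which suggests that the two principles should agree at long horizons. We show that for discounted returns they do not. The robust objective makes the agent reduce its loss in the worst model to an exponentially small amount. To do so, it must postpone adaptation for a constant fraction of the effective horizon, however clear the evidence becomes in the meantime.

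Theorem 1 quantifies this delay and the resulting advantage for every nondegenerate uncertainty set. Its margin depends on the data only through the uncertainty set and the posterior mass of the true model, so it need not vanish with more data. Theorem 2 returns to the concentrability coefficients of Ni et al. and determines the largest possible advantage in those terms. It contains their theorem as a special case. Appendix A discusses related work.

## 2 Background on Offline RL

The state space $\mathcal S$, the action space $\mathcal A$ and the reward alphabet, a subset of $[-r_{\max},r_{\max}]$, are finite. A model $m$ assigns to each $(s,a)$ a joint law $m(s,a)$ of the reward and the next state. All models share an initial distribution. Policies may be randomized and may depend on the whole history $h_t$. For $\gamma\in(0,1)$, write
$$H=\frac1{1-\gamma},\qquad \ell=\ln(eH),\qquad J(\pi,m)=\mathbb E_{\pi,m}\sum_{t\ge0}\gamma^tr_{t+1}.$$
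Let $J^*(m)=\max_\pi J(\pi,m)$, and let $S(\pi,m)=J^*(m)-J(\pi,m)$ be the sub-optimality gap. The true model $m^*$ lies in a class $\mathfrak M$ of $K$ models, and $\pi^*$ is optimal for $m^*$.

**Conservative principle.** Given an uncertainty set $\mathfrak M_{\mathcal D}\subseteq\mathfrak M$, put
$$J(\pi;\mathfrak M_{\mathcal D})=\min_{m\in\mathfrak M_{\mathcal D}}J(\pi,m),\qquad V_R=\max_\pi J(\pi;\mathfrak M_{\mathcal D}).$$
For $x\in(0,\infty]$, define the policies that solve this problem to accuracy $e^{-xH}$:
$$\Pi_x=\{\pi: J(\pi;\mathfrak M_{\mathcal D})\ge V_R-e^{-xH}\}.$$
The robust-optimal policies $\pi^R$ form $\Pi_\infty$.

**Bayesian principle.** Given a distribution $\mathbb P_{\mathcal D}$ on $\mathfrak M$, let $\pi^B$ be any maximizer of $\mathbb E_{m\sim\mathbb P_{\mathcal D}}J(\pi,m)$. All these maxima exist by compactness. The *advantage* over a policy $\pi$ is
$$\Delta(\pi)=J(\pi^B,m^*)-J(\pi,m^*)=S(\pi,m^*)-S(\pi^B,m^*).$$

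**From data to uncertainty.** Let $L(m)$ be the likelihood of the $n$ transitions in $\mathcal D$. For a full-support prior $\mu$ and a radius $\xi>0$, the standard choices are
$$\mathbb P_{\mathcal D}(m)\propto\mu(m)L(m),\qquad \mathfrak M_{\mathcal D}=\{m:L(m)\ge e^{-\xi}\max_{m'}L(m')\}.\tag{1}$$
Even when data collection is adaptive, $\mathbb E[L(m)/L(m^*)]\le1$. Markov's inequality therefore gives, for $\xi\ge\ln(K/\delta)$,
$$\Pr(m^*\notin\mathfrak M_{\mathcal D})\le\delta,\qquad \Pr\big(\mathbb P_{\mathcal D}(m^*)<\delta\mu(m^*)\big)\le\delta.\tag{2}$$

**Concentrability and the earlier bound.** Let $d_m^\pi$ be the normalized discounted occupancy and $\beta$ the data distribution. Let $f(\pi,m)$ and $f_\beta(m)$ be the means of $\mathrm{TV}(m(s,a),m^*(s,a))^2$ under $d^\pi_m$ and $\beta$, respectively. With $0/0=0$, define
$$\mathcal C(\pi)=\max_{m\in\mathfrak M_{\mathcal D}}\frac{f(\pi,m)}{f_\beta(m)},\qquad \mathcal C_{\rm Bayes}(\pi)=\frac{\mathbb E_{\mathbb P_{\mathcal D}}f(\pi,m)}{\mathbb E_{\mathbb P_{\mathcal D}}f_\beta(m)}.$$
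Theorem 1 of Ni et al. (2025) states that for $\gamma>1/2$ there are an instance and a $\delta_0>0$ such that, with probability at least $\delta_0$,
$$\Delta(\pi^R)>8r_{\max}H^2\sqrt{\frac{\ln(|\mathfrak M_{\mathcal D}|/\delta_0)}{n}}\Big(\sqrt{\mathcal C(\pi^R)}-\sqrt{\max\{\mathcal C_{\rm Bayes}(\pi^*),\mathcal C_{\rm Bayes}(\pi^B)\}}\Big).\tag{3}$$

**Standard tools.** We use two facts from Puterman (1994, Chapters 8–9). First, a weakly communicating model has an optimal gain $g^*(m)$ and a function $u_m$ such that
$$g^*(m)+u_m(s)=\max_a\mathbb E_{m(s,a)}[r+u_m(s')].\tag{4}$$
Second, let $P$ be a finite Markov chain with one recurrent class and stationary law $d$. For every function $k$, the Poisson equation $\langle d,k\rangle+w=k+Pw$ has a solution $w$.

We also use Ville's inequality: a nonnegative supermartingale started at $v$ reaches level $b$ with probability at most $v/b$.

## 3 Illustrative Example for Conservative Delay

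**The uncertainty set.** Suppose that a small dataset leaves four two-armed Bernoulli bandits plausible. The last column is the conclusion of Theorem 1 when that row is the true model.

| Model | Means of arms 0 and 1 | Limit points of $\Delta(\pi^R)/H$ as $H\to\infty$ |
|---|---|---|
| $m_0$ | $(0.5,\,0.3)$ | $0$ |
| $m_1$ | $(0.5,\,0.7)$ | $0.2$ |
| $m_2$ | $(0.4,\,0.9)$ | $0.4$ |
| $m_3$ | $(0.6,\,0.9)$ | in $[0.24,\,0.4]$ |

**A robust agent adapts as late as it can.** No policy earns more than $0.5H$ in $m_0$. Always pulling arm 0 attains this, but earns only $0.4H$ in $m_2$. A robust policy must therefore test for $m_2$ and switch arms.

A switch at time $t$ earns about $(0.4+0.5e^{-t/H})H$ in $m_2$, which exceeds $0.5H$ until $t=H\ln5$. Before that time, further waiting costs nothing in the robust objective and makes a false alarm in $m_0$ less likely. So the robust policy waits, and gives up the whole surplus of $m_2$. A Bayesian agent loses only $O(\log H)$ in each row.

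## 4 Formal Proof of the Generic Advantage of Bayesianism

In this section, every model in $\mathfrak M$ is weakly communicating.

### 4.1 Which Uncertainty Sets Are Covered?

**Definition 1 (Nondegenerate set).** Let $g_0=\min_{m\in\mathfrak M_{\mathcal D}}g^*(m)$. The set $\mathfrak M_{\mathcal D}$ is *nondegenerate* if there are a minimizer $m_0$ and a deterministic stationary policy $\pi_0$ with the following properties.

1. For all $\gamma$ close to 1, $\pi_0(s)$ is the only optimal action of $m_0$ at each state $s$.
2. For each $s$, the laws $m(s,\pi_0(s))$, $m\in\mathfrak M_{\mathcal D}$, have the same support. The chain induced by $\pi_0$ has one recurrent class. We write $d_m$ and $g(m)$ for its stationary law and gain in $m$.
3. Each $m\in\mathfrak M_{\mathcal D}$ with $g^*(m)=g_0$ or $g(m)=g_0$ is a *twin* of $m_0$, meaning that $m(s,\pi_0(s))=m_0(s,\pi_0(s))$ for all $s$.

We fix such a pair $(m_0,\pi_0)$. Plausible models often coincide on the state–action pairs that the data cover, and nondegeneracy is generic even under such constraints.

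**Proposition 1 (Nondegeneracy is generic).** *For each $(s,a)$, partition the $K$ models into cells whose members share their law at $(s,a)$. Give each cell a full-support next-state distribution and an independent Bernoulli reward. For Lebesgue-almost every vector of reward means, every nonempty subset of $\mathfrak M$ is nondegenerate.*

*Proof.* Every deterministic stationary policy $\pi$ induces an irreducible chain, and reward means in $(0,1)$ give property 2. The gain of $\pi$ in $m$ is a linear form in the reward means. Its coefficients are positive on the cells of $m$ at the pairs $(s,\pi(s))$ and zero elsewhere. Outside finitely many hyperplanes, $(\pi,m)$ and $(\pi',m')$ therefore have equal gain only if $\pi=\pi'$ and the two models share all these cells.

In particular, $m_0$ has a unique gain-optimal deterministic stationary policy $\pi_0$, and property 3 holds. From every state, the discounted value of a stationary policy is $H$ times its gain plus $O(1)$. This gives property 1. ∎

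**Definition 2 (Advantage rate).** For $m\in\mathfrak M_{\mathcal D}$, put
$$G(m)=g^*(m)-g(m),\qquad I(m)=\sum_sd_m(s)\,\mathrm{KL}\big(m(s,\pi_0(s))\,\|\,m_0(s,\pi_0(s))\big).$$
Call $m$ a *threat* if $g(m)<g_0$. The *critical exponent* and the *advantage rate* are
$$\Lambda=\min_{m\text{ a threat}}I(m)\ln\frac{G(m)}{g_0-g(m)},\qquad A_x(m)=G(m)\Big(1-e^{-\min\{x,\Lambda\}/I(m)}\Big).$$
Here $\Lambda=\infty$ if there is no threat, and $e^{-y/I}=0$ if $I=0$ or $y=\infty$.

Property 1 gives $g(m_0)=g_0$. If $I(m)=0$, then $m$ and $m_0$ agree under $\pi_0$ on the recurrent class, so $g(m)=g_0$ and $m$ is a twin. Every non-twin thus has $I(m)>0$ and $g^*(m)>g_0$. Consequently $\Lambda>0$, and
$$A_x(m)>0\quad\Longleftrightarrow\quad\pi_0\text{ is not gain-optimal in }m.$$

### 4.2 Theorem 1 and Proof

**Theorem 1.** *Fix $\mathfrak M$ and $x\in(0,\infty]$. There is a constant $c$, depending only on these, such that the following hold for every $\gamma\in(0,1)$, every nondegenerate $\mathfrak M_{\mathcal D}\subseteq\mathfrak M$, every $m^*\in\mathfrak M_{\mathcal D}$, and every $\mathbb P_{\mathcal D}$ with $p=\mathbb P_{\mathcal D}(m^*)>0$.*

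*(a) Every $\pi\in\Pi_x$ satisfies*
$$A_x(m^*)H-\frac{c\ln(eH)}p\ \le\ \Delta(\pi)\ \le\ (g^*(m^*)-g_0)H+c.$$

*(b) If $x<\Lambda$, some $\pi\in\Pi_x$, independent of $m^*$, satisfies $\Delta(\pi)\le A_x(m^*)H+c\ln(eH)$.*

*(c) Every robust-optimal policy satisfies $\Delta(\pi^R)\le A_\infty(m^*)H+c$ if $m^*$ is a twin, or $m^*$ is a threat attaining $\Lambda$, or $\Lambda=\infty$. One of these cases always applies when $|\mathfrak M_{\mathcal D}|=2$.*

**Remark 1.** For the choices in (1) with $\xi\ge\ln(K/\delta)$, (2) shows that $m^*\in\mathfrak M_{\mathcal D}$ and $p\ge\delta\mu(m^*)$ with probability at least $1-2\delta$. For almost every class in Proposition 1, the theorem therefore applies at every sample size and for every behavior policy.

There are two possibilities. If $\pi_0$ is gain-optimal throughout $\mathfrak M_{\mathcal D}$, then $\Lambda=\infty$ and $|\Delta(\pi^R)|=O(\ell/p)$. Otherwise, the Bayesian agent gains order $H$ in some plausible model and loses at most $O(\ell/p)$ in each of them.

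Below, $c$ and the constants in $O(\cdot)$ depend only on $\mathfrak M$ and $x$, and $c$ may change between lines. There are finitely many subsets of $\mathfrak M$, so the constants can be taken uniform over $\mathfrak M_{\mathcal D}$. Since $|\Delta|\le2r_{\max}H$, we may assume that $H$ exceeds any such constant. The proof uses three lemmas, proved next, and two auxiliary lemmas from Section 4.3.

*Proof of Theorem 1.* (a) Put $y=\min\{x,\Lambda\}$. By Lemma 2, every $\pi\in\Pi_x$ satisfies
$$J(\pi;\mathfrak M_{\mathcal D})\ge J^*(m_0)-e^{c\ell-yH}.\tag{5}$$
Thus $S(\pi,m_0)\le e^{c\ell-yH}$, and Lemma 3 gives $S(\pi,m^*)\ge A_x(m^*)H-c\ell$. Subtracting the Bayesian gap in Lemma 1 proves the lower bound. By (5) and Lemma 4, $J(\pi,m^*)\ge g_0H-c$ and $J^*(m^*)\le g^*(m^*)H+c$. This proves the upper bound.

(b) Use Lemma 2 with $b=xH+\ln(2r_{\max}KH)$, which is admissible for large $H$ because $x<\Lambda$. Since $V_R\le J^*(m_0)$, (6) gives $\pi^b\in\Pi_x$. By (7), $\Delta(\pi^b)\le S(\pi^b,m^*)\le A_x(m^*)H+c\ell$.

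(c) In the first two cases, substitution gives $A_\infty(m^*)=g^*(m^*)-g_0$, so (a) applies. If $\Lambda=\infty$, then (5) with $x=\infty$ gives $S(\pi^R,m_0)=0$. By Lemma 3, $\pi^R$ almost surely follows $\pi_0$ in $m^*$. Its gap is therefore $G(m^*)H+O(1)$. ∎

The first lemma is a standard argument. Its reference policy adapts the optimistic elimination scheme of Dyagilev et al. (2008).

**Lemma 1 (Upper bound on the Bayesian gap).** *There is a policy $\pi^L$ whose return, from any state and in any $m\in\mathfrak M$, is at least $g^*(m)H-c\ell$. Consequently, $S(\pi^B,m^*)\le c\ell/p$.*

*Proof.* Order the models $m^1,\dots,m^K$ by nonincreasing optimal gain, and write $u_i=u_{m^i}$. In phase $i$, play actions attaining the maximum in (4) for $m^i$. Let $L^j$ be the likelihood under $m^j$ of the transitions observed in the current phase. For $i<K$, move to the next phase as soon as $\sum_jL^j\ge KHL^i$.

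Suppose that the environment is $m^k$. We bound each phase's contribution to $\mathbb E\sum_t\gamma^t(g^*(m^k)-r_{t+1})$.

In phase $k$, the process $\sum_jL^j/L^k$ is a supermartingale started at $K$. That phase ends with probability at most $1/H$, so all later phases together contribute at most $2r_{\max}$.

In a phase $i\le k$, the chosen action satisfies
$$g^*(m^k)\le g^*(m^i)\le\mathbb E_{m^k(s,a)}[r+u_i(s')]-u_i(s)+c\,\mathbf 1\{m^i(s,a)\ne m^k(s,a)\}.$$
By (11), this phase contributes at most $c+c\,\mathbb EN_i$, where $N_i$ counts its steps at which the two laws differ. Note that $N_k=0$.

Choose $\kappa>0$ such that $\sum_{r,s'}\sqrt{m(r,s'|s,a)\,m'(r,s'|s,a)}\le e^{-\kappa}$ whenever two models in $\mathfrak M$ differ at $(s,a)$. In phase $i<k$, let $N$ be the running count of differing steps. Then $e^{\kappa N}\sqrt{L^i/L^k}$ is a supermartingale started at 1. If $N_i>j$, the phase continued after the $j$th such step, so $L^i/L^k>1/(KH)$ at that time. Ville's inequality gives
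$$\Pr(N_i>j)\le\sqrt{KH}\,e^{-\kappa j}.$$
Hence $\mathbb EN_i\le c\ell$, proving the first claim.

By Lemma 4, $S(\pi^L,m)\le c\ell$ for every $m$. Since gaps are nonnegative,
$$p\,S(\pi^B,m^*)\le\mathbb E_{\mathbb P_{\mathcal D}}S(\pi^B,m)\le\mathbb E_{\mathbb P_{\mathcal D}}S(\pi^L,m)\le c\ell.\qquad∎$$

For as long as a policy follows $\pi_0$, define the log-likelihood ratios
$$Z_t^m=\sum_{j<t}\ln\frac{m(r_{j+1},s_{j+1}\mid s_j,a_j)}{m_0(r_{j+1},s_{j+1}\mid s_j,a_j)},\qquad m\in\mathfrak M_{\mathcal D}.$$
The *waiting policy* $\pi^b$ follows $\pi_0$ until $T=\inf\{t:\max_mZ_t^m\ge b\}$ and then starts $\pi^L$ afresh. Wang and Si (2026) also combine the worst model's policy, a sequential test and a fallback learner. Here we need to know how large the threshold can be.

**Lemma 2 (The robust value is exponentially close to $J^*(m_0)$).** *There is a constant $c_0$ such that, for all large $H$ and all finite $b$ with $0<b\le\Lambda H-c_0\ell$,*
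$$J(\pi^b;\mathfrak M_{\mathcal D})\ge J^*(m_0)-2r_{\max}KHe^{-b},\tag{6}$$
$$S(\pi^b,m)\le G(m)H\big(1-e^{-b/(HI(m))}\big)+c\ell\qquad(m\in\mathfrak M_{\mathcal D}).\tag{7}$$
*In particular, $V_R\ge J^*(m_0)-e^{c\ell-\Lambda H}$.*

*Proof.* Fix $m$, abbreviate $g=g(m)$, $G=G(m)$ and $I=I(m)$, and put $q=\mathbb E_m\gamma^T$, with $\gamma^\infty=0$. Lemmas 1 and 4 give
$$S(\pi^b,m)\le GH(1-q)+c\ell.\tag{8}$$

**Step 1: Twins.** If $m$ is a twin, (7) follows from (8). Up to time $T$, each $e^{Z_t^{m'}}$ is a mean-one martingale under $m$, so $\Pr_m(T<\infty)\le Ke^{-b}$. Also, $J(\pi_0,m)=J(\pi_0,m_0)=J^*(m_0)$. Thus $J(\pi^b,m)$ is at least the right side of (6).

**Step 2: Detection time in other models.** Now let $I>0$. By Lemma 5, $Z^m_{t\wedge T}\le b+B$, and optional stopping gives $I\,\mathbb E_m[t\wedge T]\le b+2B$. Hence $\mathbb E_mT\le(b+2B)/I$.

Put $z=b/(HI)$. Jensen's inequality and $\ln(1/\gamma)\le1/(H-1)$ yield
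$$q\ge\exp\Big(-z-\frac{z+2B/I}{H-1}\Big)\ge e^{-z}-\frac cH.$$
The constant is independent of $b$ because $ze^{-z}\le1$. With (8), this proves (7) and gives
$$J(\pi^b,m)\ge gH+GHe^{-z}-c\ell.\tag{9}$$

**Step 3: Other models stay above $J^*(m_0)$.** A non-twin has $g\ne g_0$. If $g>g_0$, the right side of (9) exceeds $J^*(m_0)=g_0H+O(1)$ for large $H$.

If $m$ is a threat, the definition of $\Lambda$ gives $Ge^{-\Lambda/I}\ge g_0-g$. Since $z\le\Lambda/I-c_0\ell/(HI)$,
$$Ge^{-z}\ge(g_0-g)\Big(1+\frac{c_0\ell}{HI}\Big).$$
Then (9) gives $J(\pi^b,m)\ge g_0H+\big(c_0(g_0-g)/I-c\big)\ell$, where $c$ does not depend on $c_0$. For a large enough $c_0$, this is at least $J^*(m_0)$. This proves (6).

For the last claim, take $b=\Lambda H-c_0\ell$ if $\Lambda<\infty$, and let $b\to\infty$ otherwise. ∎

**Lemma 3 (Lower bound on the robust gap).** *Fix $y\in(0,\infty]$ and $c_1>0$. For large $H$, every policy with $S(\pi,m_0)\le e^{c_1\ell-yH}$ satisfies*
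$$S(\pi,m)\ge G(m)H\big(1-e^{-y/I(m)}\big)-c\ell\qquad(m\in\mathfrak M_{\mathcal D}),$$
*where $c$ may also depend on $y$ and $c_1$. If $y=\infty$, then $\pi$ almost surely follows $\pi_0$ in every such $m$.*

*Proof.* Let $\tau=\inf\{t:a_t\ne\pi_0(s_t)\}$, $q=\mathbb E_m\gamma^\tau$ and $q_0=\mathbb E_{m_0}\gamma^\tau$. By Lemma 4, it suffices to show that $q\le e^{-y/I(m)}+c\ell/H$.

**Step 1: Deviation has exponentially small weight in $m_0$.** Let $V$ and $Q$ be the discounted value functions of $\pi_0$ in $m_0$. For $a\neq\pi_0(s)$, the difference $V(s)-Q(s,a)$ is a rational function of $\gamma$ that is positive near 1. It is therefore at least $(eH)^{-c}$ for large $H$. The performance-difference identity gives
$$S(\pi,m_0)=\mathbb E_{m_0}\sum_t\gamma^t\big(V(s_t)-Q(s_t,a_t)\big)\ge e^{-c\ell}q_0.$$
Thus $q_0\le e^{c\ell-yH}$.

**Step 2: Change of measure.** On $\{\tau=t\}$, the first $t$ transitions use $\pi_0$, along which the models have equal supports. The policy's action probabilities cancel in the likelihood ratio. Summing over $t$ gives
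$$q_0=\mathbb E_m\big[\gamma^\tau e^{-Z_\tau^m};\ \tau<\infty\big].\tag{10}$$
If $y=\infty$, then $q_0=0$, so $\tau=\infty$ almost surely under $m$. If $m$ is a twin, then $q=q_0\le c/H$. It remains to treat $y<\infty$ and $I=I(m)>0$.

**Step 3: Evidence accumulates at rate $I$.** With $B$ from Lemma 5, set
$$\lambda=\Big(HI+\frac{B^2}{2I}\Big)^{-1},\qquad\theta=\frac\lambda{1+\lambda}.$$
Since $\lambda\le1/(HI)$, we have $\lambda I+\lambda^2B^2/2\le1/H\le\ln(1/\gamma)$. On $\{\tau<\infty\}$, Lemma 5 then gives
$$\gamma^\tau e^{\lambda Z_\tau^m}\le e^{\lambda B}\exp\big(\lambda M_\tau-\lambda^2B^2\tau/2\big).$$
By Hoeffding's lemma, $\exp(\lambda M_t-\lambda^2B^2t/2)$, stopped at $\tau$, is a supermartingale. Fatou's lemma gives $\mathbb E_m[\gamma^\tau e^{\lambda Z_\tau^m};\tau<\infty]\le e^{\lambda B}$.

Because $\lambda(1-\theta)=\theta$, Hölder's inequality and (10) imply
$$q=\mathbb E_m\Big[\big(\gamma^\tau e^{-Z_\tau^m}\big)^\theta\big(\gamma^\tau e^{\lambda Z_\tau^m}\big)^{1-\theta};\ \tau<\infty\Big]\le(e^Bq_0)^\theta.$$
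Finally, $\theta H=1/I+O(1/H)$. Step 1 gives $q\le\exp(-y/I+c\ell/H)$, and the claim follows because $\ell\le H$. ∎

### 4.3 Auxiliary Lemmas for Theorem 1

Stopping times refer to the filtration generated by $(h_t,a_t)$. For any $u:\mathcal S\to\mathbb R$ and any $0\le\sigma\le\tau\le\infty$, every trajectory satisfies
$$\Big|\sum_{\sigma\le t<\tau}\gamma^t\big(u(s_{t+1})-u(s_t)\big)\Big|\le2\|u\|_\infty.\tag{11}$$
Indeed, the sum equals $\gamma^\tau u(s_\tau)-\gamma^\sigma u(s_\sigma)+(1-\gamma)\sum_{\sigma\le t<\tau}\gamma^tu(s_{t+1})$, whose coefficients have total absolute value $2\gamma^\sigma$.

**Lemma 4 (Returns before and after a stopping time).** *Every $m\in\mathfrak M$ has $J^*(m)=g^*(m)H+O(1)$. Suppose that $m\in\mathfrak M_{\mathcal D}$ and that $\pi$ follows $\pi_0$ before a stopping time $\tau$. With $q=\mathbb E_m\gamma^\tau$,*
$$\mathbb E_m\sum_{t<\tau}\gamma^tr_{t+1}=g(m)H(1-q)+O(1),\qquad S(\pi,m)\ge G(m)H(1-q)-O(1).$$

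*Proof.* By (4), the conditional mean of $r_{t+1}+u_m(s_{t+1})-u_m(s_t)$ is at most $g^*(m)$, with equality for maximizing actions. Multiply by $\gamma^t$, sum, and apply (11). This proves the first claim. Summing only over $t\ge\tau$ bounds the expected return from $\tau$ onward by $g^*(m)Hq+O(1)$.

Before $\tau$, replace $u_m$ by a solution of the Poisson equation for the mean rewards of $\pi_0$. The conditional mean is then exactly $g(m)$, which proves the second claim. Combining the three estimates proves the last one. ∎

**Lemma 5 (Log-likelihood ratios).** *There is a constant $B$ with the following property. If $m\in\mathfrak M_{\mathcal D}$ and a policy follows $\pi_0$ before a stopping time $\tau$, then*
$$|Z_t^m-I(m)t-M_t|\le B\qquad(t\le\tau),$$
*where $M_0=0$ and $M_{t\wedge\tau}$ is a martingale under $m$. The increments of $M$ and $Z^m$ are bounded by $B$ in absolute value.*

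*Proof.* Let $w$ solve the Poisson equation for the chain of $\pi_0$ in $m$ and the function $k(s)=\mathrm{KL}(m(s,\pi_0(s))\|m_0(s,\pi_0(s)))$. Take $M_t=Z_t^m-I(m)t+w(s_t)-w(s_0)$. Its increments before $\tau$ have conditional mean zero. The bounds follow from finiteness and the common supports. ∎

### 4.4 What Cannot Be Removed?

**Proposition 2 (The logarithmic loss is necessary).** *Take the Bernoulli bandits $m_0=(1/2,1/4)$ and $m_1=(1/2,3/4)$ with a uniform posterior. If $m^*=m_0$, then $\Delta(\pi^R)\le-(1-o(1))\ln H/(2\ln3)$.*

*Proof.* The robust policy always pulls arm 0, so $\Delta(\pi^R)=-S_0$, where $S_i=S(\pi^B,m_i)$. Let $\nu$ be an independent time with $\Pr(\nu=t)=(1-\gamma)\gamma^t$. Let $P_i$ be the law of $(\nu,h_\nu,a_\nu)$ under $\pi^B$ in $m_i$. Then
$$P_0(a_\nu=1)=\frac{4S_0}H,\qquad P_1(a_\nu=0)=\frac{4S_1}H,\qquad \mathrm{KL}(P_0\|P_1)\le\frac{\ln3}2\cdot4S_0,$$
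the last by the chain rule. The Bretagnolle–Huber inequality states that $P_0(F)+P_1(F^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$ for every event $F$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Hence $8(S_0+S_1)/H\ge e^{-2S_0\ln3}$. Lemma 1 gives $S_0+S_1=O(\ell)$, and taking logarithms finishes the proof. ∎

**Ties.** For the bandits $(1/4,3/4)$ and $(3/4,1/4)$, Lemma 1 gives $V_R\ge3H/4-O(\ell)$. The robust gap is then $O(\ell)$ in both models, so property 3 cannot simply be dropped.

**Irreversible choices.** Suppose that the first action selects one of two absorbing states. One always pays $1/2$. The other pays 0 in $m^*$ and 1 in a second model of posterior mass $2/3$. Then $\Delta(\pi^R)=-\gamma H/2$, so a communication assumption is needed.

**Accuracy.** The policy $\pi^L$ is within $O(\ell)$ of $V_R$ and has gap $O(\ell)$ in every model. No linear separation can therefore hold against all policies with that much slack.

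## 5 How Large Can the Advantage Be?

We now drop the communication and nondegeneracy assumptions. The data are i.i.d. with $(s,a)\sim\beta$, and both agents use (1) with $\xi\ge\ln(K/\delta)$. Part (a) below is the usual guarantee for pessimism (Uehara & Sun, 2022). Part (b) shows that the Bayesian agent can gain a constant fraction of everything that this guarantee allows.

**Theorem 2.** *(a) For every instance, with probability at least $1-2\delta$,*
$$\Delta(\pi^R)\le4r_{\max}\min\Big\{H,\ H^2\sqrt{\mathcal C(\pi^*)\,\xi/n}\Big\}.$$

*(b) Fix $\gamma,\delta\in(0,1)$, $n\ge1$, $C\ge1$, $\omega\in(0,1/2]$ and $\xi\ge\ln(3/\delta)$. There is an instance with three models on which, with probability at least $1-\delta$, we have $\mathfrak M_{\mathcal D}=\operatorname{supp}\mathbb P_{\mathcal D}=\mathfrak M$, $S(\pi^B,m^*)=0$,*
$$\mathcal C(\pi^R)=C\le\mathcal C(\pi^*)\le9C,\qquad\mathcal C_{\rm Bayes}(\pi^*)=\mathcal C_{\rm Bayes}(\pi^B)=\omega\,\mathcal C(\pi^*),$$
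*and*
$$\Delta(\pi^R)\ge\tfrac2{15}\,r_{\max}\min\Big\{H,\ H^2\sqrt{C\xi/n}\Big\}.$$

**Remark 2.** Take $\xi=3600\ln(3/\delta)$ and $n\ge C\xi H^2$. Part (b) gives $\Delta(\pi^R)\ge8r_{\max}H^2\sqrt{\mathcal C(\pi^R)\ln(3/\delta)/n}$. Thus (3) holds with $\delta_0=\delta$ for every $\gamma$ and with probability $1-\delta$, and its subtracted term is not needed. The ratio of Bayesian to robust concentrability can also be arbitrarily small.

*Proof of (a).* The inequality $\sum\sqrt{PQ}\le1-\mathrm{TV}(P,Q)^2/2$ gives $\mathbb E\sqrt{L(m)/L(m^*)}\le e^{-nf_\beta(m)/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$, all $m$ satisfy
$$nf_\beta(m)\le2\ln(K/\delta)+\ln\frac{L(m^*)}{L(m)}.$$
On $\mathfrak M_{\mathcal D}$, the right side is at most $3\xi$. By (2), we may also assume that $m^*\in\mathfrak M_{\mathcal D}$. Then $J(\pi^R,m^*)\ge V_R\ge J(\pi^*;\mathfrak M_{\mathcal D})$.

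The simulation lemma (Ni et al., 2025, Lemma 4) states that
$$|J(\pi,m^*)-J(\pi,m)|\le2r_{\max}H^2\,\mathbb E_{d_m^\pi}\mathrm{TV}(m(s,a),m^*(s,a)).$$
With Jensen's inequality, it gives $\Delta(\pi^R)\le S(\pi^R,m^*)\le2r_{\max}H^2\sqrt{3\mathcal C(\pi^*)\xi/n}$. The bound $\Delta(\pi^R)\le2r_{\max}H$ always holds. ∎

*Proof of (b).* **The example.** Put
$$\alpha=\frac16\min\Big\{\sqrt{\xi/n},\ \frac1{H\sqrt C}\Big\}.$$
Choose $\varepsilon\in(0,1/(4H)]$ with $\varepsilon^2/(1+2\gamma\varepsilon H)=C\alpha^2$. This is possible by continuity, since the left side is at least $1/(24H^2)$ at the right endpoint.

The agent starts in a *working* state with three actions. Action $a$ fails with probability $\phi_m(a)$, in which case it pays 0 and leads to an absorbing state with reward 0. Otherwise, it pays $r_{\max}$ and the state is unchanged.

| Model | $\phi_m(1)$ | $\phi_m(2)$ | $\phi_m(3)$ | Prior |
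|---|---|---|---|---|
| $m^*$ | $0$ | $\varepsilon$ | $1/2$ | $1/2$ |
| $m^+$ | $0$ | $\varepsilon$ | $1/2+\alpha$ | $(1-\omega)/2$ |
| $m^-$ | $3\varepsilon$ | $2\varepsilon$ | $1/2+\alpha$ | $\omega/2$ |

All data use action 3 in the working state.

**Step 1: The uncertainty set.** The two alternatives have the same log-likelihood ratio $Y$ against $m^*$. It is a sum of $n$ independent terms, each uniform on $\{\ln(1\pm2\alpha)\}$. Since $\alpha\le1/6$, each term has mean in $[-3\alpha^2,0]$ and range of length at most $6\alpha$. Using $n\alpha^2\le\xi/36$, Hoeffding's inequality gives
$$\Pr(|Y|>\xi)\le2e^{-2(11/12)^2\xi}\le\delta.$$
Outside this event, $\mathfrak M_{\mathcal D}=\mathfrak M$. For every dataset, the posterior has full support and
$$\mathbb P_{\mathcal D}(m^-)=\omega\big(1-\mathbb P_{\mathcal D}(m^*)\big)<1/2.$$

**Step 2: The robust policy.** Under any policy, each failure-free history is least likely in $m^-$. Moreover, the same failure-free histories have positive probability in all three models. Rewards are paid only along these histories, so $m^-$ is the worst model for every policy. Its unique optimal action in the working state is 2. Thus $\pi^R$ always plays 2 there.

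**Step 3: The Bayesian policy.** The policy $\pi^*$ always plays 1. For any $\pi$, let $X_m$ be the expected discounted number of other actions taken in the working state. The performance-difference identity gives
$$J(\pi,m)-J(\pi^*,m)=\big(r_{\max}+\gamma J(\pi^*,m)\big)\,\mathbb E_{\pi,m}\sum_{t:\,s_t\text{ working}}\gamma^t\big(\phi_m(1)-\phi_m(a_t)\big).$$
This is at most $-\varepsilon r_{\max}HX_m$ in $m^*$ and $m^+$, and at most $\varepsilon r_{\max}HX_{m^-}$ in $m^-$. Step 2 gives $X_m\ge X_{m^-}$, so the posterior mean is at most
$$\varepsilon r_{\max}HX_{m^-}\big(2\mathbb P_{\mathcal D}(m^-)-1\big).$$
This is negative unless $X_{m^-}=0$. Hence $\pi^B$ always plays 1 in the working state.

**Step 4: Coverage and advantage.** With a constant failure probability $\phi$, the working state has occupancy $1/(1+\gamma\phi H)$ and value $r_{\max}H(1-\phi)/(1+\gamma\phi H)$. Therefore
$$f(\pi^R,m^-)=\frac{\varepsilon^2}{1+2\gamma\varepsilon H},\qquad f(\pi^*,m^-)=\frac{9\varepsilon^2}{1+3\gamma\varepsilon H}.$$
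Also, $f_\beta(m^\pm)=\alpha^2$, and $f(\pi,m^+)=0$ for both policies. The stated coefficients follow. Finally, using $1+\gamma H=H$, $\varepsilon H\le1/4$ and $\varepsilon\ge\alpha\sqrt C$,
$$\Delta(\pi^R)=\frac{r_{\max}H^2\varepsilon}{1+\gamma\varepsilon H}\ge\frac45r_{\max}H^2\alpha\sqrt C.$$
Substituting the value of $\alpha$ completes the proof. ∎

## 6 Discussion

**Conclusion.** For nondegenerate finite sets of weakly communicating models, the Bayes-optimal policy is at least as good as the robust-optimal policy, to first order in the horizon, in every plausible model of fixed positive posterior mass. It is strictly better wherever the worst model's policy fails to be gain-optimal. Giving the conservative agent memory does not close this gap, because the delay comes from its objective.

**Limitations and future work.** For exactly robust-optimal policies outside the cases of Theorem 1(c), we place the first-order advantage between $A_\infty(m^*)$ and $g^*(m^*)-g_0$, but do not determine it. The constant $c$ depends on the model class and may be large near ties, so the linear term may dominate only at long horizons. Infinite model classes and soft-robust objectives require further arguments.

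## A Related Work

**Bayesian offline RL.** The closest result is Theorem 1 of Ni et al. (2025). We take from that paper the quantity $\Delta$, the concentrability coefficients and the plan of bounding the two gaps separately. Of its lemmas, we use only the simulation lemma. Ghosh et al. (2022) separate adaptive from Markov policies by example, whereas our conservative competitor is itself adaptive. Fellows et al. (2025) bound the Bayesian gap by a posterior information loss, a guarantee for the Bayesian agent alone. Theorem 2(a) follows the argument of Uehara and Sun (2022).

**Robust MDPs with memory.** Wiesemann et al. (2013) show that memory can help under non-rectangular uncertainty. Wang and Si (2026) prove that online learners are robust-optimal for average reward, and use a sequential test with a fallback learner to control transient value. Our waiting policy has the same architecture. What we add is the critical exponent $\Lambda$, a lower bound valid for every sufficiently accurate solution of the discounted problem, and the rate $A_x$. Together, the two analyses show that a learner may be robust-optimal for average reward while every discounted robust-optimal policy has a linear gap.

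**Sequential testing and regret.** Logarithmic regret for finite classes goes back to Agrawal et al. (1989), and Dyagilev et al. (2008) combine optimism with likelihood-ratio elimination. Passing from an average to a pointwise gap by dividing by prior mass is standard; see Osband et al. (2013, Appendix A). We claim no novelty for these ingredients of Lemma 1. The detection-time estimate in Lemma 2 follows Wald (1945), and Proposition 2 is a discounted form of the argument of Lai and Robbins (1985). Lattimore (2015) studies how very small regret on favored bandit instances forces large regret on others. Lemmas 2 and 3 give an exact trade-off of this kind at exponential accuracy in discounted MDPs.
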